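# Remainder-Form Decomposition Functions with $n+1$ Fixed Remainders: Quadratic Convergence for Smooth Maps and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A remainder-form decomposition function bounds a function of $n$ variables on an interval by writing it as a difference of two monotone functions. Khajenejad and Yong combine up to $2^n$ linear remainders and obtain an error that is linear in the interval width. Under the same one-sided Jacobian bounds, we construct $n+1$ fixed continuous remainders whose error is at most a dimensional constant times the width times the *local* oscillation of the Jacobian. The convergence is therefore quadratic when the gradient is Lipschitz, and no family of remainders has a higher order in general. The remainders can be made Lipschitz: $2n+1$ of them retain the quadratic order, and $n+1$ converge superlinearly for every $C^1$ function. For $n\ge2$, we show that $n+1$ is the least possible number of Lipschitz remainders with a common orientation, and that no finite family of $C^1$ remainders converges superlinearly in general.

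## I. Introduction

Mixed monotonicity reduces the propagation of an interval through a nonlinear system to the simulation of one monotone system of twice the dimension [2]. The quality of the resulting reachable sets and observers depends on the decomposition function. A particularly convenient one comes from a splitting $f=g-h$ into monotone parts, since $g$ and $h$ are chosen once and are afterwards evaluated only at two corners of each interval.

*Literature review.* The tightest decomposition function is defined by global optimization problems [4], [5]. Yang, Mickelin and Ozay [3] gave a closed-form alternative from Jacobian bounds, and used the Jordan decomposition in one variable. Khajenejad and Yong [1] studied all splittings in which the slopes of the remainder $h$ dominate global, possibly one-sided, Jacobian bounds. Their main theorem says that the best bound in this class is attained by at most $2^n$ linear remainders, and they prove linear convergence. Differences of monotone functions also underlie monotonic optimization [6]. Recently, Fingerhut, Koller and Althoff [7] showed that the narrowest enclosure of this kind on one given interval has width equal to the variation of $f$ along chains. Their optimal splitting is chosen for that interval.

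In interval analysis, mean value forms converge quadratically when the Jacobian enclosure is recomputed on each interval [8], [9], and higher orders are available [10], [11]. These forms are not built from finitely many fixed monotone splittings. We know of no earlier result in which such splittings give superlinear convergence for general smooth functions of several variables.

*Contribution.* We allow the slopes of the remainders to follow the local behavior of $f$.

1) Under the Jacobian assumption of [1], we construct $n+1$ continuous remainders whose error on every interval is controlled by the Jacobian bounds near that interval (Theorem 1). For Lipschitz gradients, this raises the order in [1] from one to two and lowers the number of remainders from $2^n$ to $n+1$.

2) For $C^1$ functions we construct Lipschitz remainders, which make the continuous-time embedding system well posed (Theorem 2).

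3) For $n\ge 2$, we show that the order two is optimal, that nonsmooth remainders are unavoidable, and that superlinear convergence requires $n+1$ Lipschitz remainders of a common orientation. With arbitrary orientations, it requires at least $(1/2-o(1))n$ Lipschitz remainders (Theorem 3).

The constructions borrow three ideas. Matching a prescribed gradient on cubes and correcting it at finer scales comes from Alberti's Lusin theorem [12]. The use of $n+1$ shifted grids is as in Conde [13]. Systems of gaps that no point can meet too often appear in Kolmogorov's superposition theorem and in Fridman's Lipschitz version of it [14], [15]. The additional difficulty here is that every remainder must stay monotone across all its gaps.

## II. Background and Problem Formulation

### A. Notation

Vector inequalities and absolute values are componentwise, $e_j$ is the $j$-th unit vector, $\mathbf 1=(1,\dots,1)^\top$, and $t^-=\max\{-t,0\}$. The domain is a compact interval, rescaled to $\mathcal Z=[0,1]^n$. For an interval $B=[\underline z,\overline z]\subseteq\mathcal Z$, possibly degenerate, let

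$$w=\overline z-\underline z,\qquad d=d(B)=\|w\|_\infty,\qquad \Delta_Bh=h(\overline z)-h(\underline z).$$

The set of points of $\mathcal Z$ within $\ell_\infty$-distance $r$ of $B$ is $B^{+r}$. The symbol $C_n$ denotes constants that depend only on $n$. Vector fields are treated componentwise, so $f:\mathcal Z\to\mathbb R$ is scalar.

### B. Definitions and Preliminaries

**Definition 1 (Decomposition Functions).** A map $f_d:\mathcal Z\times\mathcal Z\to\mathbb R$ is a decomposition function for $f$ if $f_d(z,z)=f(z)$ and $f_d$ is nondecreasing in its first argument and nonincreasing in its second.

**Definition 2 (Remainders).** A function $h:\mathcal Z\to\mathbb R$ is a *remainder* with *orientation* $\sigma\in\{\pm1\}^n$ if $h$ and $g=f+h$ are both nondecreasing in $\sigma_jz_j$ for every $j$. It induces the decomposition function

$$f_d^h(z,\hat z)=g(\zeta(z,\hat z))-h(\zeta(\hat z,z)),$$

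where $\zeta_j(z,\hat z)$ equals $z_j$ if $\sigma_j=1$ and $\hat z_j$ otherwise.

Our $h$ is the negative of the one in [1]. For a finite family $\mathcal H$ of remainders, $\overline f_d=\min_{h\in\mathcal H}f_d^h$ and $\underline f_d=\max_{h\in\mathcal H}f_d^h$ are again decomposition functions. As in [1], the error is

$$q(B)=\max\Big\{\overline f_d(\overline z,\underline z)-\sup_Bf,\ \ \inf_Bf-\underline f_d(\underline z,\overline z)\Big\}.$$

It vanishes when $d=0$, so we take $d>0$. A remainder with orientation $\mathbf 1$ gives the enclosure $[f(\underline z)-\Delta_Bh,\ f(\overline z)+\Delta_Bh]$.

**Definition 3 (Superlinear Families).** A family is *superlinear* if $q(z+[-t,t]^n)=o(t)$ as $t\downarrow0$ at every interior point $z$.

### C. Modeling Framework and Problem Statement

**Assumption 1.** For each $j$, the quotients $(f(z+te_j)-f(z))/t$ over $\mathcal Z$ are bounded below or bounded above.

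This follows from the one-sided bounds on the Clarke Jacobian assumed in [1], and it does not require continuity. After reflecting coordinates, we may assume that all the quotients are bounded below. We construct remainders with orientation $\mathbf 1$ in these coordinates.

Let $Q\subseteq\mathcal Z$ be a product of nondegenerate, not necessarily closed, intervals. Let $\underline J_j(Q)$ and $\overline J_j(Q)$ be the infimum and supremum of the quotients with both points in $Q$. Define

$$\overline a_j(Q)=\underline J_j(Q)^-,\qquad \underline a_j(Q)=\overline J_j(Q)^-,\qquad \Omega(Q)=\sum_j\big(\overline a_j(Q)-\underline a_j(Q)\big).$$

As $Q$ grows, $\overline a$ increases and $\underline a$ decreases. Moreover,

$$\Omega(Q)\le\sum_j\min\{\overline J_j(Q)-\underline J_j(Q),\ \overline a_j(Q)\}.$$

The linear remainder of [1] with orientation $\mathbf 1$ is $\overline a(\mathcal Z)^\top z$, and its error bound is $\overline a(\mathcal Z)^\top w$.

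**Problem 1.** Determine the best order of convergence of a finite family of remainders that does not depend on $B$, and the number and regularity of the remainders that it requires.

## III. Main Results

### A. Multiscale Remainders and Error Bounds

**Theorem 1 (Local Error Bound with $n+1$ Remainders).** *Under Assumption 1, there are $n+1$ continuous remainders with a common orientation such that, for every interval $B\subseteq\mathcal Z$,*

$$q(B)\le \kappa_1\,d\;\Omega\big(B^{+\kappa_2d}\big),\tag{1}$$

*where $\kappa_1=(n+1)(3n+4)$, and $\kappa_2=O(n^4)$ depends only on $n$. In particular, $q(B)\le C_nLd^2$ if $\nabla f$ is $L$-Lipschitz on $B^{+\kappa_2d}$.*

All our remainders are built from one series. Choose scales $s_0=1$ and $s_{m+1}\le s_m/2$, and offsets $\theta_m\in\mathbb R$. For $m\ge1$, the level-$m$ grid $\theta_m+s_m\mathbb Z$, used in each coordinate, divides $\mathbb R^n$ into cells $c+[0,s_m)^n$. Let $c_m(z)$ be the lower corner of the cell that contains $z$.

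Choose slope fields $A_0\ge A_1\ge\dots\ge0$ on $\mathcal Z$, with $A_0$ constant and $A_m$ constant on level-$m$ cells. Put $D_m=A_{m-1}-A_m\geq 0$ and

$$h^N(z)=A_0^\top z-\sum_{m=1}^ND_m(z)^\top\big(z-c_m(z)\big),\qquad h^\infty=\lim_{N\to\infty}h^N.\tag{2}$$

The convergence is uniform. The next two lemmas control the error and the jumps of these functions.

**Lemma 1 (Error Estimate).** *Let $B\subseteq Q$.*

*(i) If a family contains a remainder $h$ with orientation $\mathbf 1$, then $q(B)\le\Delta_Bh-\underline a(Q)^\top w$.*

*(ii) Suppose that $c_1,\dots,c_M$ are constant on $B$ and that $A_m(\underline z)\ge\underline a(Q)$ for $m\ge M$. Then, for $M\le N\le\infty$,*

$$\Delta_Bh^N-\underline a(Q)^\top w\le(d+s_{M+1})\,\|A_M(\underline z)-\underline a(Q)\|_1 .$$

*The term $s_{M+1}$ can be omitted if $N=M$.*

*Proof.* (i) Start at $\overline z$ and lower every coordinate $j$ with $\underline a_j(Q)>0$ to $\underline z_j$. This increases $f$ by at least $\underline a(Q)^\top w$. Raising the same coordinates from $\underline z$ decreases $f$ by at least that amount.

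(ii) On $B$, the function $h^M$ is affine with gradient $A_M(\underline z)$. Every later summand in (2) is nonnegative, so it can be dropped at $\overline z$. At $\underline z$, these summands total at most

$$s_{M+1}\sum_{m>M}\|D_m(\underline z)\|_1\le s_{M+1}\|A_M(\underline z)-\underline a(Q)\|_1.\qquad\blacksquare$$

**Lemma 2 (Jumps).** *Along a line in direction $e_j$, $h^N$ is right-continuous and piecewise affine with slope $A_{N,j}$. At a point $z$, let $\Lambda$ be the set of levels $m\le N$ whose grid contains $z_j$. Mark left limits by a prime, and put $\delta_m=A_m-A_m'$. The jump of $h^N$ at $z$ is*

$$\sum_{m\in\Lambda}s_m\big(D'_{m,j}+\varepsilon_m\big),\qquad\text{with }|\varepsilon_m|\le\|\delta_m\|_1.\tag{3}$$

*Proof.* For $m\in\Lambda$ we have $c_m-c_m'=s_me_j$. For the other levels, $c_m=c_m'$ and $\delta_m=0$. Since $D_m'-D_m=\delta_m-\delta_{m-1}$, the jump equals

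$$\sum_{m\in\Lambda}s_mD'_{m,j}+\sum_{m=1}^N(\delta_m-\delta_{m-1})^\top(z-c_m).$$

By summation by parts, the second sum is $\sum_m\delta_m^\top(y_m-c_m)$, where $y_m=c_{m+1}$ for $m<N$ and $y_N=z$. Finally, $\|y_m-c_m\|_\infty\le s_m$. ∎

For Theorem 1, take

$$b=3(n+1),\qquad R=2n(b+1),\qquad s_m=b^{-m},\qquad\theta_m=\theta\ \text{ for all }m,$$

so that the grids are nested. Let $V(c,r)=\{z\in\mathcal Z:\|z-c\|_\infty<r\}$, and define

$$G(c,r)=\overline a(V(c,r))+\Omega(V(c,r))\mathbf 1 .$$

The slope fields are

$$A_0=\overline a(\mathcal Z)+\Omega(\mathcal Z)\mathbf 1,\qquad A_m(z)=\frac1R\sum_{r=R+1}^{2R}G\big(c_m(z),rs_m\big).\tag{4}$$

Averaging over the radii makes the slopes of neighboring cells close, relative to the decrease of the slopes across scales.

**Lemma 3 (Monotonicity).** *For every $\theta$, the fields (4) satisfy $D_m\ge0$, and $h^\infty$ is a remainder with orientation $\mathbf 1$.*

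*Proof.* When $V$ is enlarged, each $\overline a_j$ increases by no more than $\Omega$ does. The increment of $G$ therefore lies in the convex cone

$$\mathcal K=\{v\ge0:\max_jv_j\le2\min_jv_j\}.$$

Since $(2R+1)/b+1\le R$, we have

$$V(c_{m+1},(2R+1)s_{m+1})\subseteq V(c_m,Rs_m).\tag{5}$$

Hence $D_m\in\mathcal K$ for all $m\geq1$.

Consider a jump point and a level $m\in\Lambda$. The corners $c_m$ and $c_m'$ are at distance $s_m$, so

$$G(c_m',(r-1)s_m)\le G(c_m,rs_m)\le G(c_m',(r+1)s_m).$$

Summing over $r$ and using (5) gives

$$|\delta_m|\le\frac{G(c_m',(2R+1)s_m)-G(c_m',Rs_m)}R\le\frac{A'_{m-1}-A'_{m+1}}R=\frac{D'_m+D'_{m+1}}R.$$

By the cone property, $\|\delta_m\|_1\le(D'_{m,j}+D'_{m+1,j})/(b+1)$. Because the grids are nested, $\Lambda=\{m_0,\dots,N\}$ for some $m_0$. Using $s_m=bs_{m+1}$, we obtain

$$\sum_{m\in\Lambda}s_m\|\delta_m\|_1\le\sum_{m\in\Lambda}s_mD'_{m,j}+s_{N+1}D'_{N+1,j}.$$

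By (3), the jump is at least $-s_{N+1}D'_{N+1,j}$. This is minus the integral of $D_{N+1,j}$ over the interval of length $s_{N+1}$ that precedes the jump.

Now take a segment from $z$ to $\tilde z=z+te_j$, with $t>0$. These preceding intervals are disjoint, and all but possibly the first lie in the segment. The slope of $h^N$ is $A_{N+1,j}+D_{N+1,j}$. Integrating along the segment therefore gives

$$h^N(\tilde z)-h^N(z)\ge\int A_{N+1,j}-s_{N+1}A_{0,j}.$$

Splitting the segment at the level-$(N+1)$ grid and using (4) gives $f(\tilde z)-f(z)\ge-\int A_{N+1,j}$. So the increments of $h^N$ and of $f+h^N$ are both at least $-s_{N+1}A_{0,j}$. Let $N\to\infty$. ∎

*Proof of Theorem 1.* For $k=0,\dots,n$, let $\theta=\sum_{i\ge1}\tau_ib^{-i}$, with independent digits $\tau_i$ uniform on $\{3k,3k+1\}$. Define

$$h_k(z)=\mathbb E\,h^\infty(z).$$

The integrand is bounded. It is Borel in $\theta$, because $G$ is lower semicontinuous in $c$. Averages of remainders with the same orientation are remainders, so $h_k$ is one by Lemma 3.

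The law of $\theta$ has no atoms. Thus, for a given $z$, almost surely no coordinate of $z$ lies on any grid, and then $h^\infty$ is continuous at $z$. By dominated convergence, $h_k$ is continuous.

Given $B$, let $M\ge0$ be least with $s_{M+2}\le d$. Then $s_{M+1}\le bd$ and $s_M\le b^2d$. We claim that, for some $k$, the corners $c_1,\dots,c_M$ are constant on $B$ for every outcome of $\theta$. There is nothing to prove if $M=0$.

If $M\ge1$, then $d<s_M/b$. Every level-$M$ grid point of index $k$ lies in

$$s_M\big([3k/b,(3k+2)/b]+\mathbb Z\big).$$

These $n+1$ sets are at mutual distance at least $s_M/b$, so each of the $n$ sides of $B$ meets at most one of them. Some $k$ is missed by all sides. The claim follows because the grids are nested.

Set $\kappa_2=(2R+1)b^2$ and $Q=B^{+\kappa_2d}$. All the sets used to define $A_m(\underline z)$ for $m\ge M$ lie in $Q$. Hence

$$\underline a(Q)\le A_m(\underline z)\le\overline a(Q)+\Omega(Q)\mathbf 1,$$

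and so $\|A_M(\underline z)-\underline a(Q)\|_1\le(n+1)\Omega(Q)$. Apply Lemma 1(ii), take expectations, and apply Lemma 1(i). This gives (1), with $\kappa_1=(n+1)(b+1)$. The last assertion follows from $\Omega(Q)\le C_nL\,d(Q)$. ∎

### B. Lipschitz Remainders and Convergence Rates

Let $f\in C^1(\mathcal Z)$. Choose a concave nondecreasing function $\omega$ on $[0,\infty)$, with $\omega(0+)=0$, such that

$$\|\nabla f(z)-\nabla f(\tilde z)\|_\infty\le\omega(\|z-\tilde z\|_\infty).$$

Every $C^1$ function has such a modulus, and $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$. We assume $\omega\not\equiv0$, since for affine $f$ one linear remainder is exact.

**Theorem 2 (Lipschitz Remainders).** *Let $f\in C^1(\mathcal Z)$, and prescribe a common orientation.*

*(i) There are $2n+1$ Lipschitz remainders with $q(B)\le C_n\,d\,\omega(d)$ for all $B$.*

*(ii) There are $n+1$ Lipschitz remainders with $q(B)=o(d)$ uniformly in $B$, and with $q(B)\le C_n\,d\,\omega(d)\ln^4(e/d)$.*

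By reflection, we may take the orientation $\mathbf 1$. Let $a=(\nabla f)^-$, extended to $\mathbb R^n$ by projection onto $\mathcal Z$. Put $\omega_m=\omega(s_m)$ and $c_0=0$, and replace (4) by

$$A_m(z)=a(c_m(z))+(n+2)\,\omega_m\mathbf 1.\tag{6}$$

**Lemma 4 (Explicit Slopes).** *Suppose that $\omega_m\le\omega_{m-1}/2$ for all $m\geq 1$. For arbitrary offsets, $D_m\ge0$ and every $h^N$, $N\le\infty$, is a remainder. Level $m$ contributes between $0$ and $(2n+3)s_m\omega_{m-1}$ to each jump (3). If $c_1,\dots,c_M$ are constant on $B$, then, for $Q=B^{+d}$ and $N\ge M$,*

$$\Delta_Bh^N-\underline a(Q)^\top w\le n(d+s_{M+1})\big((n+3)\omega_M+\omega(2d)\big).\tag{7}$$

*Proof.* Since $\|c_m-c_{m-1}\|_\infty\le s_{m-1}$,

$$n\omega_m\le\tfrac n2\,\omega_{m-1}\le D_{m,j}\le(n+3)\omega_{m-1}.$$

Also $\|\delta_m\|_1\le n\omega_m$, so the jump bounds follow from (3). Moreover,

$$a(z)\le A_m(z)\le a(z)+(n+3)\omega_m\mathbf 1 .$$

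Thus $h^N$ and $f+h^N$ have nonnegative slopes and nonnegative jumps, and monotonicity passes to the limit. Finally, $a(\underline z)-\omega(2d)\mathbf 1\le\underline a(Q)\le a(\underline z)$, so Lemma 1(ii) gives (7). ∎

To make the averaged function Lipschitz, we spread each offset over a set of positive measure. The sets of different levels must then be kept apart.

**Lemma 5 (Separated Offsets).** *Let $b=2K+3$, and let the $s_m$ be strictly decreasing powers of $1/b$. Let $r_m$ be the largest integer power of $b$ with $r_m\le s_m/(2bm^2)$. There are $s_m$-periodic Borel sets $E_{k,m}\subset\mathbb R$, for $1\le k\le K$ and $m\ge1$, with these properties.*

*(i) $|E_{k,m}\cap[0,s_m)|\ge s_m/(4b^3m^2)$.*

*(ii) An interval shorter than $s_M/b$ meets at most two of the sets with $m\le M$.*

*(iii) An interval shorter than $r_M/b$ meets at most one of the sets with $m\le M$.*

*Proof.* The *zones* of index $k$ and level $m$ are the intervals $[p,p+r_m]$ with $p\in2ks_m/b+s_m\mathbb Z$. The *core* of such a zone is $[p+r_m/b,\ p+2r_m/b]$. Let $E_{k,m}$ be the union of these cores, minus all zones of higher levels.

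Distinct zones of level $m$ are at least $s_m/b$ apart, and they are at least $2s_m/b$ away from $s_m\mathbb Z$. Let $l>m$. Then $p\in s_l\mathbb Z$, and $r_m$ is either a multiple of $s_l$ or at most $s_l/b$. Consequently:

$$\text{zones of level } l \text{ are at least } s_l/b \text{ away from the endpoints of all zones of lower levels.}\tag{8}$$

(i) If $s_l\le r_m/b$, the zones of level $l$ cover the fraction $Kr_l/s_l$ of a level-$m$ core. Otherwise $s_l\ge r_m$, the core lies in $[p,p+2s_l/b]$, and these zones meet it in at most one point. Since $\sum_lKr_l/s_l<1/2$, at least half of each core remains. Now use $r_m>s_m/(2b^2m^2)$.

(ii) The sets met by the interval have distinct levels. Suppose that there are three, with levels $m_1<m_2<m_3\le M$. The interval contains a point outside all level-$m_2$ zones and a point inside one, so it contains an endpoint of such a zone. It also meets a zone of level $m_3$, which contradicts (8).

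(iii) Suppose that it meets sets of levels $m_1<m_2\le M$. Then it joins a level-$m_2$ core to the outside of its zone. Its length is therefore at least $r_{m_2}/b\ge r_M/b$. ∎

*Proof of Theorem 2.* Take $K=2n+1$ for (i) and $K=n+1$ for (ii), and let $b=2K+3$. Let $s_m$ be the largest power of $1/b$ with $\omega(s_m)\le\omega_{m-1}/2$. By maximality,

$$\omega_m\le2\,\omega(bs_{m+1}).\tag{9}$$

For each $k$, choose the offsets $\theta_m$ independently and uniformly from $E_{k,m}\cap[0,s_m)$. Let $h_k=\mathbb E\,h^\infty$, with the slopes (6). By Lemma 4, $h_k$ is a remainder.

By Lemma 5(i), the expected number of level-$m$ grid points in an interval of length $t$ is at most $4b^3m^2t/s_m$. Adding the slopes and the expected jumps, and letting $N\to\infty$, we obtain

$$0\le h_k(z+te_j)-h_k(z)\le t\Big(A_{0,j}+4b^3(2n+3)\sum_{m\ge1}m^2\omega_{m-1}\Big).$$

The series converges because $\omega_m\le2^{-m}\omega_0$. Thus $h_k$ is Lipschitz.

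(i) Let $M\ge0$ be least with $s_{M+1}\le bd$. By Lemma 5(ii), each side of $B$ meets sets $E_{k,m}$ with $m\le M$ for at most two indices $k$. One of the $2n+1$ indices is therefore missed by all sides. For this index, (7) holds for every outcome, and hence for $h_k$. By (9), $\omega_M\le2b^2\omega(d)$. Lemma 1(i) completes the proof.

(ii) Let $M\ge0$ be least with $r_{M+1}\le bd$. By Lemma 5(iii), (7) holds for one of the $n+1$ indices. Here $s_{M+1}\le2b^3(M+1)^2d$ and $d\le s_M$, so

$$q(B)\le C_n(M+1)^2\,\omega_M\,d.$$

As $d\to0$, we have $M\to\infty$ and $(M+1)^2\omega_M\to0$. Hence $q(B)=o(d)$ uniformly. Finally, (9) gives $\omega_M\le C_n(M+1)^2\omega(d)$, and $d\le b^{-M}$ gives $M+1\le\ln(e/d)$. ∎

If discontinuous remainders are acceptable, the expectations can be dropped and the series can be truncated.

**Corollary 1 (Finite Formula).** *Suppose that $\omega(t)=Lt$. Take $b=3(n+1)$, $s_m=b^{-m}$, the slopes (6), and $\theta_m=3k/(b-1)$ for $k=0,\dots,n$. The resulting $n+1$ functions $h^N$ are remainders. Each is evaluated from $N+1$ values of $\nabla f$, and*

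$$q(B)\le C_nL\,d\,(d+b^{-N}).$$

*Proof.* These offsets are outcomes of $\theta$ in the proof of Theorem 1, so choose $M$ and $k$ as there. If $M<N$, use (7). Otherwise $h^N$ is affine on $B$, and (7) holds with $M=N$ and without the term $s_{M+1}$. ∎

### C. Lower Bounds

**Theorem 3 (Order, Regularity and Number of Remainders).** *For every $n\ge2$ there is $f\in C^\infty(\mathcal Z)$ with the following properties.*

*(i) Every superlinear family of Lipschitz remainders with a common orientation has at least $n+1$ members. It has at least $n+2$ members if $q(B)=O(d^2)$.*

*(ii) Every superlinear family of Lipschitz remainders, with arbitrary orientations, has at least $n/2+1-\sqrt{(n/2)\ln(2n)}$ members.*

*(iii) No finite family of $C^1$ remainders, with arbitrary orientations, is superlinear.*

*(iv) There are arbitrarily small intervals on which every family of remainders has $q(B)\ge d^2/8$.*

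We use Rademacher's theorem and the area formula [16]. In particular, let $\Phi$ be a Lipschitz map from an open subset of $\mathbb R^n$ to $\mathbb R^n$, and let $u$ be bounded with compact support. The absolutely continuous part of the image measure $\Phi_\#(u\,dz)$ has density

$$y\mapsto\sum_{z\in\Phi^{-1}(y)}\frac{u(z)}{|\det D\Phi(z)|},\tag{10}$$

because the image of the critical set is null. Identities below that involve exterior products of differentials of Lipschitz functions follow by mollification, since the gradients converge boundedly almost everywhere. In this subsection, $d$ applied to a function or form is the exterior derivative.

**Lemma 6 (Locality).** *Let $\nu$ and its distributional derivative $\partial_l\nu$ be finite signed measures on $\mathbb R^n$. Let $P$ and $\dot P$ be the densities of their absolutely continuous parts. Then $\dot P=0$ almost everywhere on $\{P=0\}$.*

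*Proof.* The difference quotient of $\nu$ with step $te_l$ is an average of translates of $\partial_l\nu$. Write $\partial_l\nu=\dot P\,dy+\mu_1+\mu_2$, where $\mu_1$ is supported on a compact null set and $\mu_2$ has arbitrarily small total variation.

As $t\to0$, the averages of $\dot P$ converge to $\dot P$ in $L^1$. The averages of $\mu_1$ are supported on sets whose Lebesgue measure tends to zero, and those of $\mu_2$ remain small in total variation. Taking absolutely continuous parts shows that

$$\big(P(\cdot+te_l)-P\big)/t\to\dot P\quad\text{in measure}.$$

On a bounded measurable set $F\subseteq\{P=0\}$, this quotient vanishes outside $F\setminus(F-te_l)$, whose measure tends to zero. ∎

Part (a) of the next lemma is a nonsmooth version of the classical Pfaff rank condition. Part (b) gains a factor of two. Its use of image measures is inspired by the analysis of level sets in [17].

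**Lemma 7 (Rank Conditions).** *On an open ball $U$, let $\beta_k=dh_k-\alpha_k$ for $k=1,\dots,K$. Here $h_k$ is Lipschitz, and $\alpha_k$ is a 1-form with affine coefficients, so that $\eta_k=d\beta_k$ is constant. Suppose that at almost every point some $\beta_k$ vanishes. Let $\rho\le K-1$ be the essential maximum of $\dim\operatorname{span}\{\beta_k(z)\}$.*

*(a) Some $\eta_k$ has rank at most $2\rho$.*

*(b) Suppose that all $\alpha_k$ coincide, and write $\eta=\eta_k$. Then $\bigcap_k\ker\beta_k(z)\subseteq\ker\eta$ at almost every point where the span has dimension $\rho$.*

*Proof.* Up to a null set, the points of maximal dimension are covered by finitely many sets $E$ of positive measure of the following kind. There are an index $k$ and a set $I$ of $\rho$ indices such that $\beta_k=0$ and $\beta_I=\bigwedge_{i\in I}\beta_i\ne0$ on $E$. By the definition of $\rho$,

$$\beta_k\wedge\beta_I=0\quad\text{a.e. on }U.\tag{11}$$

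(a) Differentiating (11) gives $\eta_k\wedge\beta_I=\beta_k\wedge d\beta_I$, which vanishes almost everywhere on $E$. So $\eta_k$ restricts to zero on a subspace of codimension $\rho$, and its rank is at most $2\rho$.

(b) We may assume $\rho<n$. Write $\beta=\beta_k$, and let $\Phi_1,\dots,\Phi_\rho$ be the functions $h_i-h_k$, $i\in I$. Their differentials are $\beta_i-\beta$, so (11) becomes

$$\beta\wedge d\Phi_1\wedge\dots\wedge d\Phi_\rho=0\quad\text{a.e. on }U.\tag{12}$$

After splitting $E$ into finitely many parts, we can add $n-\rho$ coordinate functions to obtain $\Phi:U\to\mathbb R^n$ with $\det D\Phi\ne0$ on $E$.

Fix $l>\rho$ and $i\ne l$. Put $\Theta=\bigwedge_{p\ne i,l}d\Phi_p$, and let $\chi\in C_c^\infty(U)$. Define bounded functions $u,\gamma,\tilde\gamma$ by

$$u\,dz=d\Phi_l\wedge\beta\wedge\Theta,\qquad\gamma\,dz=\eta\wedge\Theta,\qquad\tilde\gamma\,dz=d\chi\wedge\beta\wedge\Theta.$$

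For a test function $\varphi$, expand the identity $\int d\big(\chi\,\varphi(\Phi)\,\beta\wedge\Theta\big)=0$. The term containing $\partial_i\varphi$ vanishes by (12). The terms containing $\partial_p\varphi$ with $p\ne i,l$ have a repeated factor. What remains says that

$$\nu=\Phi_\#(\chi u\,dz)\quad\text{satisfies}\quad\partial_l\nu=\Phi_\#\big((\chi\gamma+\tilde\gamma)\,dz\big).\tag{13}$$

Suppose that $\gamma>0$ on a set $E'\subseteq E$ of positive measure. Choose a density point of $E'$ at which $\Phi$ is differentiable with invertible derivative. Let $W$ be the open ball of radius $t$ about this point.

For small $t$, Brouwer's theorem shows that $\Phi(W)$ contains a ball of radius proportional to $t$. On the other hand, $|\Phi(W\setminus E')|=o(t^n)$, since $\Phi$ is Lipschitz. So, for small $t$, the set

$$Y=\Phi(W)\setminus\Phi(W\setminus E')$$

has positive measure.

Take $\chi$ positive on $W$ and zero elsewhere. Every preimage in $W$ of a point of $Y$ lies in $E'$, where $u=\tilde\gamma=0$ and $\gamma>0$. By (10) and (13), the density of $\nu$ is zero almost everywhere on $Y$, while that of $\partial_l\nu$ is positive. This contradicts Lemma 6. The case $\gamma<0$ is the same, so $\gamma=0$ almost everywhere on $E$.

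Let $X_1,\dots,X_n$ be the basis dual to $d\Phi_1,\dots,d\Phi_n$. We have shown that $\eta(X_i,X_l)=0$ for every $l>\rho$ and every $i$, almost everywhere on $E$. On $E$, the vectors $X_l$ with $l>\rho$ span the common kernel of the $\beta_k$. ∎

*Proof of Theorem 3.* We use finitely many quadratic polynomials near the origin. Let $f$ be a smooth function that agrees with translates of them on disjoint small balls in $\mathcal Z$. Each part of the proof takes place in one such ball, with its center as the origin.

Let $U$ be a region where every $\partial_jf$ has a constant nonzero sign $\tau_j$. For a remainder $h$ with orientation $\sigma$, put

$$S=\{j:\sigma_j\ne\tau_j\},\qquad\alpha^\sigma=-\sum_{j\in S}\partial_jf\,dz_j,\qquad\beta=dh-\alpha^\sigma.$$

The integral of $\beta$ along a path means the increment of $h$ minus the integral of $\alpha^\sigma$. By Definition 2, it is nonnegative along segments in the directions $\sigma_je_j$.

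On an interval $B\subset U$, the maximum of $f$ is attained at the vertex selected by $\tau$. Follow the edges of $B$ from its $\sigma$-lowest to its $\sigma$-highest vertex, moving the coordinates outside $S$ first. The *upper error* $f_d^h(\overline z,\underline z)-\max_Bf$ is exactly the integral of $\beta$ along this path.

If $h$ is differentiable at $z$, its upper error on $z+[-t,t]^n$ is therefore $2t\|\beta(z)\|_1+o(t)$. Consequently, in a finite superlinear family, some $\beta_k$ vanishes at every point of $U$ where all the $h_k$ are differentiable.

(i) Let $r=\lfloor n/2\rfloor$. Let $\epsilon=1$ for odd $n$ and $\epsilon=0$ for even $n$. We use

$$p(z)=\sum_{i\le r}(z_iz_{r+i}-z_i)+\sum_{j>r}z_j-\epsilon z_1z_n$$

and all its coordinate reflections, so that we may assume the common orientation is $\mathbf 1$. Near the origin, $S=\{1,\dots,r\}$ and

$$-\eta=\sum_{i\le r}dz_i\wedge dz_{r+i}-\epsilon\,dz_1\wedge dz_n.$$

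For even $n$, $\ker\eta=\{0\}$, and Lemma 7(b) gives $\rho=n$.

For odd $n$, $\ker\eta$ is spanned by $v=e_{r+1}+e_n$. Suppose that $\rho<n$. By Lemma 7(b), there is a point where the common kernel of the $\beta_k$ is exactly the span of $v$. The coefficients of the $\beta_k$ are nonnegative, so $\beta_k(v)=0$ forces $\beta_k(e_n)=0$ for every $k$. This is a contradiction. In both cases, $K\ge\rho+1=n+1$.

Now suppose that $K=n+1$ and $q(B)\le Cd^2$. Since $\rho=n$, we can relabel the remainders and find a point $z_0$ where all are differentiable and $\beta_1,\dots,\beta_n$ are nonzero.

Fix an integer $N$ and let $t$ be small. On every cube of side $s=t/N$ within distance $2t$ of $z_0$, the upper error of $h_k$ is $s\|\beta_k(z_0)\|_1+o(t)$. For $k\le n$ this exceeds $Cs^2$. So the upper error of $h_{n+1}$ is at most $Cs^2$ on all these cubes.

The integrals of $\alpha^{\mathbf 1}$ along any two increasing edge paths across such a cube differ by at most $C_ns^2$. Each edge contributes a nonnegative amount to the integral of $\beta_{n+1}$. Hence the integral of $\beta_{n+1}$ over any edge of such a cube is at most $(C+C_n)s^2$.

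Sum over the $4N$ edges of length $s$ that bound a square of side $t$ at $z_0$, parallel to the $(z_1,z_{r+1})$-plane. By Stokes' theorem,

$$t^2=\Big|\oint\alpha^{\mathbf 1}\Big|=\Big|\oint\beta_{n+1}\Big|\le4(C+C_n)\,t^2/N.$$

This is false for large $N$.

(ii) We use $p(z)=\frac12z^\top Hz$, where $H$ is the Hilbert matrix. All minors of $H$ are nonzero, by Cauchy's determinant formula. Every sign pattern $\tau$ therefore occurs on a ball near the origin. On that ball,

$$d\alpha^\sigma=\sum_{j\in S,\ i\notin S}H_{ji}\,dz_j\wedge dz_i,$$

which has rank $2\min\{|S|,n-|S|\}=n-|\sigma^\top\tau|$.

We may assume $K\le n$. Let $\sigma^1,\dots,\sigma^K$ be the orientations, and choose $\tau$ uniformly at random. The standard sub-Gaussian maximal inequality gives

$$\mathbb E\max_k|(\sigma^k)^\top\tau|\le\sqrt{2n\ln(2K)}.$$

For some $\tau$, all the ranks are thus at least $n-\sqrt{2n\ln(2n)}$. By Lemma 7(a), this number is at most $2(K-1)$.

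(iii) We use $p(z)=\frac12z_1^2-z_1z_2+\sum_{j\ge2}z_j$. All its partial derivatives are positive near the origin on $\{z_1>z_2\}$. Restrict to a small closed half-disk $T\subset\{z_1\ge z_2\}$ of the $(z_1,z_2)$-plane, centered at the origin, and extend the forms $\beta_k$ to $T$ by continuity.

Suppose that the family is superlinear. Then the closed sets $F_k\subseteq T$ on which the restricted forms $\beta_k$ vanish cover $T$. If $\sigma_1^k\ne\sigma_2^k$, the restriction of $\alpha^{\sigma^k}$ has nonzero exterior derivative, so $F_k$ is nowhere dense. The remaining sets $F_k$ therefore cover $T$, and one of them contains a segment of the diagonal $z_1=z_2$.

Along that segment, $h_k$ is constant if $\sigma^k_1=\sigma_2^k=1$, and $f+h_k$ is constant if $\sigma^k_1=\sigma^k_2=-1$. By monotonicity, that function is constant on the square that has the segment as its diagonal. In either case, $f$ is nondecreasing on the square. But $\partial_1f<0$ on half of it.

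(iv) For the polynomial in (iii), take $B=[-t,t]\times\{0\}^{n-1}$, on which $f=z_1^2/2$. If $\sigma_1=1$, then

$$\Delta_Bh\ge h(0)-h(-te_1)\ge t^2/2.$$

So the upper error is at least $t^2/2=d^2/8$. The case $\sigma_1=-1$ is symmetric. This is an instance of the variation bound in [7]. ∎

Theorems 2(ii) and 3(i) together settle the count. For $n\ge2$, the least number of Lipschitz remainders with a common orientation that gives superlinear convergence for every $C^1$ function is exactly $n+1$.

## IV. Comparison with Existing Inclusion Functions

### A. Comparison with Linear Remainders

The optimality theorem of [1] concerns remainders whose slopes dominate the global Jacobian bounds at every point. Our remainders lie outside that class. By Theorem 3(iii), the linear rate of [1] cannot be improved in general by any finite choice of linear, or even $C^1$, remainders.

The constants in (1) are polynomial in $n$ but large, and linear remainders can be better on wide intervals. Adding those of [1] to our family gives decomposition functions that are at least as tight as those of [1] on every interval and still satisfy (1).

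### B. Comparison with Centered Forms

For finite Jacobian bounds, each linear remainder in [1] gives a mean value form centered at a vertex. Baumann's optimal center [9] is therefore at least as tight as their best vertex. With fixed Jacobian bounds, however, its order is still one. Recomputing the bounds on each interval gives order two.

Theorems 1 and 2 show that this order is also attained by fixed splittings $f=g_k-h_k$, in which the two corners of the interval enter through separate functions. We do not claim a computational advantage over centered forms.

## V. Applications

Consider $x^+=F(x,v)$, where $x^+$ is the next state or the time derivative. The disturbance $v$ lies in an interval $\mathcal V$, and $z=(x,v)\in\mathcal Z$.

The embedding system [1] updates the $i$-th endpoints of a state interval $\mathcal X_t$ by the upper and lower bounds for $F_i$ on $\mathcal X_t\times\mathcal V$. In continuous time, these bounds are taken on the two faces where $x_i$ equals the corresponding endpoint. The *tight* embedding system [4], [5] uses the exact extrema instead.

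**Proposition 1 (Reachability).** *Suppose that $F$ has a Lipschitz Jacobian, and use Theorem 2(i) for each component. Then the embedding system has a Lipschitz right-hand side. Suppose also that it and the tight embedding system start from $\mathcal X_0$ and remain in $\mathcal Z$ up to time $T$. Then their endpoints differ by at most $C\,d(\mathcal X_0\times\mathcal V)^2$ up to time $T$, where $C$ depends only on $F$ and $T$.*

*Proof.* Minima and maxima of finitely many Lipschitz functions are Lipschitz, which proves the first claim. Gronwall's inequality, or its discrete version, then bounds $d(\mathcal X_t\times\mathcal V)$ by a constant times its initial value.

By Theorem 2(i), which includes degenerate intervals, the two right-hand sides differ along this solution by at most a constant times the square of that width. The exact extrema are Lipschitz in the endpoints. A second application of Gronwall's inequality gives the result. ∎

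Similarly, for a Lipschitz gradient, dividing each side of an interval into $k$ equal parts and taking the hull of the enclosures gives an error of $O(k^{-2})$. The subdivision principle in [1] gives $O(k^{-1})$.

## VI. Conclusion and Future Work

Under one-sided Jacobian bounds, $n+1$ fixed remainders give an error governed by the local oscillation of the Jacobian. For Lipschitz gradients they reach the optimal order two. For $n\ge2$, the number $n+1$ is exact for superlinear convergence with Lipschitz remainders of a common orientation.

Several questions remain open. For exactly quadratic convergence with such remainders, we have only placed the least number between $n+2$ and $2n+1$. For mixed orientations, our bounds for superlinear convergence differ by a factor of about two. Our lower bounds on the number do not cover non-Lipschitz remainders. Finally, the continuous remainders are defined by series and expectations, and a numerical study of the finite formula in Corollary 1 is left for future work.

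## References

[1] M. Khajenejad and S. Z. Yong, "Tight remainder-form decomposition functions with applications to constrained reachability and interval observer design," arXiv:2103.08638, 2021. Revised version in *IEEE Trans. Autom. Control*, vol. 68, 2023.

[2] S. Coogan and M. Arcak, "Efficient finite abstraction of mixed monotone systems," in *Proc. HSCC*, 2015.

[3] L. Yang, O. Mickelin and N. Ozay, "On sufficient conditions for mixed monotonicity," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[4] L. Yang and N. Ozay, "Tight decomposition functions for mixed monotonicity," in *Proc. IEEE CDC*, 2019.

[5] M. Abate, M. Dutreix and S. Coogan, "Tight decomposition functions for continuous-time mixed-monotone systems with disturbances," *IEEE Control Syst. Lett.*, vol. 5, 2021.

[6] H. Tuy, "Monotonic optimization: Problems and solution approaches," *SIAM J. Optim.*, vol. 11, 2000.

[7] J. Fingerhut, L. Koller and M. Althoff, "Training mixed-monotone neural networks for verification without set propagation," arXiv:2610.30853, 2026.

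[8] O. Caprani and K. Madsen, "Mean value forms in interval analysis," *Computing*, vol. 25, 1980.

[9] E. Baumann, "Optimal centered forms," *BIT*, vol. 28, 1988.

[10] H. Cornelius and R. Lohner, "Computing the range of values of real functions with accuracy higher than second order," *Computing*, vol. 33, 1984.

[11] B. Zhang, T. Chen, K. Hormann and C. Yap, "Bivariate range functions with superior convergence order," arXiv:2604.14400, 2026.

[12] G. Alberti, "A Lusin type theorem for gradients," *J. Funct. Anal.*, vol. 100, 1991.

[13] J. M. Conde, "A note on dyadic coverings and nondoubling Calderón–Zygmund theory," arXiv:1201.3513, 2012.

[14] A. N. Kolmogorov, "On the representation of continuous functions of several variables by superposition of continuous functions of one variable and addition," *Dokl. Akad. Nauk SSSR*, vol. 114, 1957.

[15] B. L. Fridman, "An improvement in the smoothness of the functions in A. N. Kolmogorov's theorem on superpositions," *Dokl. Akad. Nauk SSSR*, vol. 177, 1967.

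[16] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[17] G. Alberti, S. Bianchini and G. Crippa, "A uniqueness result for the continuity equation in two dimensions," *J. Eur. Math. Soc.*, vol. 16, 2014.
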